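# Four-point bounds on the chromatic number of Hamming graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The binary Hamming graph $H(b,d)$ joins two strings of $b$ bits if they differ in exactly $d$ positions. Its fractional chromatic number can grow exponentially in $b$ while the Lovász theta bound stays constant. We prove that on every binary Hamming graph the second level of the Lasserre hierarchy is at least a fixed positive power of the fractional chromatic number. The power tends to 1 if $d$ is even, $d/b\to1$ and $(b-d)/\sqrt b\to\infty$. In particular, the Frankl–Rödl theorem on a forbidden distance has a sum of squares proof of degree four. This settles a question of Kauers, O'Donnell, Tan and Zhou. We also find a jump in the Parrilo hierarchy. On vertex transitive graphs the cone $\mathcal K_1$ gives at most the fourth power of the theta bound. The cone $\mathcal K_2$ gives an exponential bound on $H(b,d)$ for large $b$ and even $d$ with $|d-b/2|\le b/1600$.

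**Keywords** Copositive programming · Lasserre hierarchy · Fractional chromatic number · Hamming graphs · Frankl–Rödl theorem

**Mathematics Subject Classification** 90C22 · 90C27 · 05C15 · 05D05

## 1 Introduction

The Lovász theta number [21] provides a lower bound $\Theta(G)$ on the fractional chromatic number $\chi_f(G)$. Two hierarchies of semidefinite programs strengthen it. Following de Klerk and Pasechnik [6], Dukanovic and Rendl [8] wrote $\chi_f(G)$ as a copositive program and derived bounds $\Theta^{\mathcal K_r}(G)$ from Parrilo's cones $\mathcal K_r$ [23]. Gvozdenović and Laurent [11] derived bounds $\psi^{(r)}(G)$ from Lasserre's hierarchy [20]. Computations with triples of vertices show clear gains over $\Theta$ on the Hamming graphs $H(b,d)$ for small $b$ [7,8,12]. They leave open whether any fixed level comes near $\chi_f$ as $b$ grows.

The gap to be closed is large. Let $d=(1-\gamma)b$ be even. For fixed $0<\gamma<1/2$ the theta bound is at most a constant, while $\chi_f$ is exponential in $b$ by the theorem of Frankl and Rödl [9] (see [1,17] for later combinatorial work). These graphs are therefore the standard bad instances for semidefinite relaxations of coloring and vertex cover [5,15,18]. With $\gamma$ of order $\sqrt{(\ln b)/b}$, the vertex cover gap $2-o(1)$ survives an unbounded number of semidefinite Lovász–Schrijver rounds [10]; see also [3].

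The closest earlier result is due to Kauers, O'Donnell, Tan and Zhou [16]. For constant $\gamma\le1/4$ they show that sums of squares of degree $4\lceil 1/(4\gamma)\rceil$ bound the density of a stable set by $O(b^{-\gamma/10})$. This gives a polynomial bound on $\chi_f$, and the degree grows as $\gamma\to0$. They raise the possibility that for $\gamma$ of order $\sqrt{(\ln b)/b}$ the gap $2-o(1)$ survives every constant degree.

We show that degree four, which is the level $\psi^{(2)}$, is enough. For even $d$ and $\gamma\le10^{-4}$ we prove

$$\psi^{(2)}(H(b,d))\ \ge\ \tfrac15\exp\big(\tfrac12(1-19\gamma)\gamma^2b\big).$$

The factor $\frac12$ in the exponent is best possible as $\gamma\to0$, even for $\chi_f$ itself (Theorem 7 and Corollary 8). We deduce that $\psi^{(2)}\ge\chi_f^{\,c}$ on all binary Hamming graphs, with an absolute constant $c>0$ (Theorem 10).

For the bounds of [8] we prove that $\Theta^{\mathcal K_1}\le\Theta^4$ on every vertex transitive graph (Proposition 2). In contrast, $\Theta^{\mathcal K_2}(H(b,d))\ge e^{cb}$ for large $b$ and even $d$ with $|d-b/2|\le b/1600$ (Theorem 16). So on the orthogonality graphs $H(b,b/2)$ with $4\mid b$, exponential growth starts exactly one level above the cone used in the computations of [8]. Our constants are small, and the results do not improve the published numerical tables.

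As in [9], we first pass from one forbidden distance to a whole interval of distances. We do this in a single step, by applying an eigenvalue bound to pairs of vertices. For a stable set $A$ the step amounts to bounding the intersection of $A$ with a translate of $A$, as in van der Corput differencing. We use neither the Frankl–Rödl theorem nor an isoperimetric inequality.

## 2 Notation

A graph $G$ has vertex set $V$, $n=|V|$ vertices and stability number $\alpha(G)$. We write $I$ for the identity, $J$ for the matrix of all ones, $\langle X,Y\rangle$ for the trace inner product and $\|\cdot\|$ for the operator norm. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Averages are denoted by $\mathbb E$.

The vertex set of $H(b,d)$ is the group $\{\pm1\}^b$ under coordinatewise multiplication. The *weight* $|x|$ is the number of entries $-1$, and $x,y$ are adjacent if $|xy|=d$. Throughout,

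$$g:=b-d,\qquad \gamma:=g/b .$$

The characters are $\xi_S(x)=\prod_{i\in S}x_i$. The normalized Krawtchouk polynomial $p^N_j(k)$ is the average of $\xi_S(x)$ over all $x\in\{\pm1\}^N$ of weight $j$, where $|S|=k$. We use the standard identities

$$\sum_j\binom Nj p_j^N(k)z^j=(1-z)^k(1+z)^{N-k},\qquad p^N_j(k)=p^N_k(j)=(-1)^jp^N_j(N-k), \tag{1}$$

$$(N-j)\,p^N_{j+1}(k)=(N-2k)\,p^N_j(k)-j\,p^N_{j-1}(k). \tag{2}$$

To each vertex $x$ we attach an indeterminate $f(x)$, and we put $\sigma:=\sum_xf(x)$. On the cube let

$$\hat f(S):=\mathbb E_xf(x)\xi_S(x),\qquad F_k:=\sum_{|S|=k}\hat f(S)^2 .$$

Then

$$\mathbb E_x\,\mathbb E_{|u|=w}\,f(x)f(xu)=\sum_kp^b_w(k)F_k . \tag{3}$$

The case $w=0$ is Parseval's identity.

## 3 The two hierarchies

For a cone $\mathcal K$ between the semidefinite and the copositive cone, with dual $\mathcal K^*$, the bounds of [8] are

$$\vartheta^{\mathcal K}(G)=\max\{\langle X,J\rangle:\ \operatorname{tr}X=1,\ X_{xy}=0\text{ on edges},\ X\in\mathcal K^*\},$$

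$$\Theta^{\mathcal K}(G)=\min\{t:\ W_{xx}=t\ \forall x,\ W_{xy}=0\text{ on edges},\ W\succeq J,\ W\in\mathcal K^*\}.$$

The semidefinite cone gives $\Theta(G)$.

Let $\Sigma_r$ be the cone of forms of degree $r+2$ generated by the products of a monomial and the square of a form. A symmetric matrix $M$ lies in Parrilo's cone $\mathcal K_r$ if and only if $\sigma^r\sum_{x,y}M_{xy}f(x)f(y)\in\Sigma_r$, see [24]. The cone $\mathcal K_0^*$ consists of the nonnegative semidefinite matrices.

**Lemma 1** *A matrix $X$ lies in $\mathcal K_r^*$ if and only if $X_{xy}=L(\sigma^rf(x)f(y))$ for a linear functional $L$ which is nonnegative on $\Sigma_r$.*

*Proof* Sufficiency is clear. For the converse, the map $M\mapsto\sigma^r\sum M_{xy}f(x)f(y)$ is injective. So $X\in\mathcal K_r^*$ defines a functional on its range, nonnegative on the forms in $\Sigma_r$. The range contains $\sigma^{r+2}$, which has positive coefficients and is thus interior to $\Sigma_r$. By Krein's extension theorem the functional has an extension which is nonnegative on $\Sigma_r$. □

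The Lasserre bound $las^{(2)}(G)$ on $\alpha(G)$ is the maximum of $L(\sigma)$ over linear functionals on polynomials of degree at most four such that

$$L(1)=1,\quad L(q^2)\ge0,\quad L\big((f(x)^2-f(x))q\big)=0,\quad L(f(x)f(y)q)=0\ \text{ for adjacent }x,y. \tag{4}$$

Here $q$ runs over all polynomials of degree at most two. The corresponding coloring bound satisfies $\Theta\le\psi^{(2)}\le\chi_f$ [11]. For vertex transitive graphs, [8, Theorem 18] and [11] give

$$\vartheta^{\mathcal K_r}(G)\,\Theta^{\mathcal K_r}(G)=las^{(2)}(G)\,\psi^{(2)}(G)=\alpha(G)\chi_f(G)=n. \tag{5}$$

For Hamming graphs the reader may take (5) as the definition of $\psi^{(2)}$.

## 4 Cone $\mathcal K_1$

We first show that the gain from the cone $\mathcal K_1$ is limited.

**Proposition 2** *Every vertex transitive graph satisfies $\Theta^{\mathcal K_1}(G)\le\Theta^{\mathcal K_0}(G)^2\le\Theta(G)^4$.*

*Proof* If $W$ is feasible for $\Theta(G)$, its entrywise square is feasible for $\Theta^{\mathcal K_0}(G)$ by Schur's product theorem. This gives the second inequality.

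Now let $W$ be feasible for $\Theta^{\mathcal K_0}(G)$ with diagonal $t$, and put

$$L(f(x)f(y)f(z)):=W_{xy}W_{yz}W_{xz}.$$

These numbers are nonnegative, and for fixed $z$ they form a semidefinite matrix. So $L$ is nonnegative on $\Sigma_1$. The matrix $X\in\mathcal K_1^*$ given by Lemma 1 vanishes on edges. From $W\succeq J$ we get

$$\langle X,J\rangle\ge\sum_z\Big(\sum_xW_{xz}\Big)^2\ge\frac{\langle W,J\rangle^2}{n},\qquad \operatorname{tr}X=t\,\langle W,W\rangle. \tag{6}$$

Since $0\le W_{xy}\le t$, we have $\langle W,W\rangle\le t\langle W,J\rangle$. Also $\langle W,J\rangle\ge n^2$. Hence $\vartheta^{\mathcal K_1}(G)\ge n/t^2$, and (5) applies. □

**Corollary 3** *If $d>b/2$, then $\Theta^{\mathcal K_1}(H(b,d))\le\big(\frac{2d}{2d-b}\big)^4$. If $d=b/2$, then $\Theta^{\mathcal K_1}(H(b,d))\le3b$.*

*Proof* In the first case $W_{xy}=1+x^Ty/(2d-b)$ is feasible for $\Theta$. In the second case use (6) with $W_{xy}=(x^Ty)^2/b$. Here $t=b$, $\langle W,J\rangle=n^2$ and $\langle W,W\rangle\le3n^2$. □

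## 5 From one forbidden distance to an interval

In this section we show that a solution of (4) gives very little weight to pairs at distance $d+2,d+4,\dots$. We need a rough form of the classical estimates on Krawtchouk polynomials.

**Lemma 4** *Let $j$ be even and $2\le j\le N/2$. If $p^N_j(k)<0$, then*

$$|N-2k|<2\sqrt{jN}\qquad\text{and}\qquad|p^N_j(k)|\le(30j/N)^{j/2}.$$

*Proof* Write $p_i=p^N_i(k)$ and $t=p_1=1-2k/N$. By (1) we may assume $t\ge0$. If $t^2\ge4j/N$, then (2) and induction give

$$p_{i+1}\ge\Big(t-\frac{2j}{Nt}\Big)p_i\ge\frac t2\,p_i>0\qquad(i<j).$$

So $p_j<0$ forces $t<2\sqrt{j/N}$. By (2) also $|p_{i+1}|\le2t|p_i|+(2j/N)|p_{i-1}|$ for $i<j$. Induction gives $|p_j|\le(2t+\sqrt{2j/N})^j$, and $(4+\sqrt2)^2<30$. □

**Lemma 5** *Let $\gamma\le1/4$ and let $L$ satisfy (4) for $H(b,d)$. Let $u$ have weight $d+2l$ with $l\ge1$, and put $m=b-|u|$. Then $\phi(u):=\mathbb E_xL(f(x)f(xu))$ satisfies*

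$$0\le\phi(u)\le2^{-m}e^{3\gamma^2b}\,(900\,l/b)^l .$$

*Proof* Denote the claimed upper bound by $\eta$. Put $w=|u|$, $j=2l$ and $N=w-m$. Then $w\ge3b/4$, $N\ge b/2$ and $j\le N/2$.

Choose a random vertex $v$ as follows. On the $m$ coordinates where $u$ is $+1$, it is uniform. If it has weight $i$ there, then on the other $w$ coordinates it is uniform of weight $i+j$. Always

$$|uv|=w-(i+j)+i=d. \tag{7}$$

We claim that $\lambda(S):=\mathbb E\,\xi_S(v)\ge-\eta$ for every $S$. Let $S$ contain $a$ coordinates of the first kind and $k$ of the second. By (1), with $[z^k]$ denoting a coefficient,

$$\begin{aligned}\lambda(S)&=2^{-m}\sum_i\binom mi p^m_i(a)\binom wk^{-1}[z^k]\,(1-z)^{i+j}(1+z)^{w-i-j}\\&=\binom wk^{-1}[z^k]\,z^a(1-z)^j(1+z)^{N-j}.\end{aligned}$$

With $h=k-a$ this is zero unless $0\le h\le N$, and then it equals $p^N_j(h)\binom Nh/\binom wk$.

Suppose that $\lambda(S)<0$. By Lemma 4 both $h$ and $N-h$ exceed $N/2-\sqrt{jN}$. Since $h\le k\le h+m$ and $\binom w{h+m}=\binom w{N-h}$, unimodality gives $\binom wk\ge\binom w{h'}$ for some $h'\in\{h,N-h\}$. Therefore

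$$\frac{\binom Nh}{\binom wk}\le\prod_{i=0}^{m-1}\frac{w-h'-i}{w-i}\le\Big(1-\frac{h'}w\Big)^m\le2^{-m}\Big(1+\frac{m+2\sqrt{jw}}w\Big)^m\le2^{-m}e^{2m^2/w+j}.$$

Multiply by the bound $(30j/N)^{j/2}$ of Lemma 4. Since $2m^2/w\le3\gamma^2b$ and $120e^2<900$, the claim follows.

Now let $Y(x)=f(x)f(xu)$. By (4) and Parseval's identity,

$$\sum_SL(\hat Y(S)^2)=\mathbb E_xL(Y(x)^2)=\phi(u),\qquad L(\hat Y(\emptyset)^2)\ge\phi(u)^2 ,$$

and every term of the sum is nonnegative. The product $Y(x)Y(xv)$ is divisible by $f(x)f(xuv)$, so $L$ annihilates it by (7). Hence

$$0=\mathbb E_{x,v}L(Y(x)Y(xv))=\sum_S\lambda(S)L(\hat Y(S)^2)\ge\phi(u)^2-\eta\,\phi(u).\qquad\square$$

## 6 The second Lasserre bound

To use Lemma 5 we need a polynomial of low degree which is close to 1 at 0 and small at $1,\dots,b$. Such polynomials are known from [4,14]. Discrete Chebyshev polynomials give the sharp constant together with control of the coefficients.

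Write the Legendre polynomial of degree $r$ as $\sum_{i\le r/2}q_{r,i}t^{r-2i}$. Then

$$|q_{r,i}|=2^{-r}\binom ri\binom{2r-2i}r\le2^{r-2i}\,\frac{r^i}{i!}. \tag{8}$$

**Lemma 6** *Let $1\le D\le b$. There are $0\le\tau\le e^{-D^2/(b+D)}$ and nonnegative numbers $\lambda_0,\dots,\lambda_{D-1}$ with sum $1-\tau$ such that*

$$P(k):=\sum_{r<D}\lambda_r\sum_iq_{r,i}\,p^b_{r-2i}(k)$$

*satisfies $P(0)=1-\tau$ and $|P(k)|\le\sqrt\tau$ for $k=1,\dots,b$.*

*Proof* Consider the Hahn polynomials with both parameters zero,

$$Q_r(k)=\sum_i(-1)^i\binom ri\binom{r+i}i\binom ki\Big/\binom bi .$$

They satisfy $Q_r(0)=1$ and are orthogonal on $\{0,\dots,b\}$, with [19, Sect. 9.5]

$$\sum_kQ_r(k)^2=\frac1{\lambda_r},\qquad\lambda_r:=\frac{(2r+1)\,b!^2}{(b-r)!\,(b+r+1)!}.$$

Average a function of $k$ over the binomial distribution with parameters $b$ and $(1-t)/2$. This is an injective linear map into the polynomials in $t$. It sends $p^b_m$ to $t^m$ and $\binom ki/\binom bi$ to $((1-t)/2)^i$, so it sends $Q_r$ to the Legendre polynomial. Hence $Q_r=\sum_iq_{r,i}p^b_{r-2i}$ and $P=\sum_{r<D}\lambda_rQ_r$.

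Let $\tau_r=b!^2/((b-r)!(b+r)!)$. Then $\lambda_r=\tau_r-\tau_{r+1}$. So $\sum_{r<D}\lambda_r=1-\tau$, where

$$\tau:=\tau_D=\prod_{i=1}^D\Big(1-\frac{2i-1}{b+i}\Big)\le e^{-D^2/(b+D)}.$$

Both $P(0)$ and $\sum_kP(k)^2$ equal $1-\tau$. Thus $\sum_{k\ge1}P(k)^2=\tau(1-\tau)$. □

**Theorem 7** *Let $d=(1-\gamma)b$ be even and $\gamma\le10^{-4}$. Then*

$$\psi^{(2)}(H(b,d))\ge\tfrac15\exp\big(\tfrac12(1-19\gamma)\gamma^2b\big).$$

*Proof* Put $\varepsilon=\exp(-\frac12(1-19\gamma)\gamma^2b)$. By (5) we must show that $las^{(2)}\le5\varepsilon n$. This is trivial if $\gamma^2b\le1$, so assume $\gamma^2b>1$.

Let $L$ be optimal in (4). After a translation, the vertices of even weight carry at least half of $L(\sigma)$. Substitute $f(x)=0$ for all $x$ of odd weight, which preserves (4). It now suffices to prove that $\mu:=L(\sigma)/n\le\frac52\varepsilon$.

The numbers $a_k=L(F_k)$ satisfy

$$a_k\ge0,\qquad\sum_ka_k=\mu\le1,\qquad a_0\ge\mu^2. \tag{9}$$

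Let $\phi_m$ be the average of $\phi(u)$ over $|u|=b-m$. By (1) and (3),

$$\phi_m=\sum_k(-1)^kp^b_m(k)\,a_k .$$

Moreover $\phi_m=0$ if $b-m$ is odd, that is, if $g-m$ is odd.

Take $l_0=\lceil4\gamma^2b\rceil$ and $D=g-2l_0+1$ in Lemma 6. Since $\gamma g=\gamma^2b>1$, we have $(1-9\gamma)g\le D\le g$. So $D^2/(b+D)\ge(1-19\gamma)\gamma^2b$, and $\tau\le\varepsilon^2$. By (9),

$$(1-\varepsilon^2)\mu^2-\varepsilon\mu\le\sum_k(-1)^kP(k)a_k=\sum_{r<D}\lambda_r\sum_iq_{r,i}\,\phi_{r-2i}. \tag{10}$$

The inner sum vanishes unless $g-r=2l_1$ for an integer $l_1$, and then $l_1\ge l_0$. Put $l=l_1+i$, so that $l\le g/2$. We have $l^l=l^{l_1}l^i\le g^{l_1}\,i!\,e^l$. Lemma 5 and (8) give

$$|q_{r,i}|\,\phi_{r-2i}\le e^{3\gamma^2b}\,\frac{g^i}{i!}\Big(\frac{900\,l}b\Big)^l\le e^{3\gamma^2b}(900e\gamma)^l\le e^{3\gamma^2b-l}.$$

Summing over $i$, the right side of (10) is at most $2e^{3\gamma^2b-l_0}\le2\varepsilon^2$. Since $\mu\le1$, we obtain $\mu^2\le\varepsilon\mu+3\varepsilon^2$. Hence $\mu\le\frac52\varepsilon$. □

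A Hamming ball shows that this bound is nearly exact.

**Corollary 8** *Let $d=(1-\gamma)b$ be even and $G=H(b,d)$.*

(a) *If $\gamma\to0$ and $\gamma^2b\to\infty$, then both $\ln\psi^{(2)}(G)$ and $\ln\chi_f(G)$ equal $(\frac12+o(1))\gamma^2b$.*

(b) *If $\gamma\le b^{-1/3}$, then $\chi_f(G)\le C\,\psi^{(2)}(G)\sqrt{\ln\psi^{(2)}(G)}$.*

*Proof* We may assume $0<\gamma\le10^{-4}$. Indeed, $\gamma=0$ gives a bipartite graph, and in (b) only finitely many graphs have larger $\gamma$.

The vertices of weight less than $d/2$ form a stable set. By Stirling's formula,

$$\binom b{b/2-y}\ge c\,2^bb^{-1/2}\exp(-2y^2/b-Cy^4/b^3)\qquad(0\le y\le b/4).$$

Sum this over $y=g/2+1+i$ with integers $0\le i\le b/(g+\sqrt b)$. For these values $2y^2/b\le\gamma^2b/2+C$. By (5),

$$\chi_f(G)\le C(1+\gamma\sqrt b)\exp\big(\tfrac12\gamma^2b+C\gamma^4b\big). \tag{11}$$

Comparison with Theorem 7 gives (a). In (b) it gives $\chi_f/\psi^{(2)}\le C(1+\gamma\sqrt b)$. Finally, $1+\gamma^2b\le C\ln\psi^{(2)}$ by Theorem 7 and $\psi^{(2)}\ge2$. □

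Smaller distances reduce to Theorem 7 by passing to subcubes.

**Corollary 9** *For all $b$ and all even $d$ with $2\le d\le b$, we have $las^{(2)}(H(b,d))\le C\,2^be^{-c\gamma^2d}$.*

*Proof* By Theorem 7 we may assume $\gamma>10^{-4}$. Let $b'=d+\lfloor10^{-4}d\rfloor\le b$. The cube splits into $2^{b-b'}$ subcubes, each inducing $H(b',d)$. A solution of (4) restricts to a solution on each of them. Hence

$$2^{-b}las^{(2)}(H(b,d))\le2^{-b'}las^{(2)}(H(b',d))\le Ce^{-cd}$$

by Theorem 7. □

**Theorem 10** *There is an absolute constant $c>0$ such that for all $1\le d\le b$,*

$$\chi_f(H(b,d))^c\le\psi^{(2)}(H(b,d))\le\chi_f(H(b,d)).$$

*Proof* Since $\psi^{(2)}\ge2$, it suffices to prove $\ln\chi_f\le C(1+\ln\psi^{(2)})$. If $d$ is odd or $d=b$, the graph is bipartite. So let $d<b$ be even.

If $\gamma\le10^{-4}$, use Theorem 7 and (11). If $\gamma>10^{-4}$ and $d\ge b/900$, use Corollary 9 and $\chi_f\le2^b$.

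Finally let $d<b/900$. An optimal $L$ satisfies (9) with $\mu=1/\psi^{(2)}$. By (3) and Lemma 4,

$$0=\sum_kp^b_d(k)a_k\ge\mu^2-(30d/b)^{d/2}\mu .$$

Thus $\psi^{(2)}\ge(b/d)^{d/4}$. Greedy coloring gives $\chi_f\le\binom bd+1\le(b/d)^{2d}$. □

## 7 Random quadruples of vertices

Lemma 5 used the equations $f(x)^2=f(x)$ to bound $L(Y(x)^2)$. They are not available for the cone $\mathcal K_2$. We therefore replace the quadruple $x,xu,xv,xuv$ by four weakly correlated vertices, two of which are still adjacent. The positivity we need comes from the next lemma. Its proof is an operator version of the induction on ratios of partition functions, as used by Heilmann and Lieb [13].

**Lemma 11** *Let $M_1,\dots,M_b$ be a list of real square matrices which is permuted by transposition. Suppose that its mean $\bar M$ is positive definite and $\|\bar M^{-1/2}M_i\bar M^{-1/2}\|\le B$ for all $i$. Let $\pi$ be a uniformly random permutation of $\{1,\dots,b\}$. Then*

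$$\mathbb E\,M_{\pi(1)}\otimes\dots\otimes M_{\pi(k)}\succ0\qquad\text{for }k\le b/(13B^2).$$

*Proof* After a congruence we may assume $\bar M=I$, so $B\ge1$. We work on the $b$-fold tensor power. Let $M^{(i)}$ denote $M$ acting on the $i$th factor. For $T\subseteq\{1,\dots,b\}$ put

$$P_T=\prod_{i\in T}M^{(i)}_{\pi(i)},\qquad Z_T=\mathbb EP_T .$$

We prove by induction on $|T|\le b/(13B^2)$ that $Z_T$ is invertible and that

$$\big\|\mathbb E[\Psi_{\pi(a)}P_T]\,Z_T^{-1}-\bar\Psi\big\|\le\frac1{2B}\max_l\|\Psi_l\| \tag{12}$$

for all $a\notin T$ and all operators $\Psi_1,\dots,\Psi_b$ with mean $\bar\Psi$. This is clear for $T=\emptyset$.

For $i\in T$, apply (12) to $T\setminus\{i\}$ with $a=i$ and $\Psi_l=M_l^{(i)}$. It gives $\|Z_TZ_{T\setminus\{i\}}^{-1}-I\|\le\frac12$. So $Z_T$ is invertible and $\|Z_{T\setminus\{i\}}Z_T^{-1}\|\le2$.

Now let $\max\|\Psi_l\|=1$. All indices $a\notin T$ give the same expectation. Summing over them yields

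$$\mathbb E[\Psi_{\pi(a)}P_T]-\bar\Psi Z_T=\frac1{b-|T|}\sum_{i\in T}\mathbb E\big[(\bar\Psi-\Psi_{\pi(i)})M^{(i)}_{\pi(i)}\,P_{T\setminus\{i\}}\big].$$

The operators $(\bar\Psi-\Psi_l)M_l^{(i)}$ have norm at most $2B$. By the induction hypothesis, the $i$th summand times $Z_{T\setminus\{i\}}^{-1}$ has norm at most $3B$. Hence the left side of (12) is at most $6B|T|/(b-|T|)\le1/(2B)$. This completes the induction.

The same argument applies to the matrices $(1-t)I+tM_i$ for $0\le t\le1$. The resulting operators $Z_T(t)$ are symmetric, invertible and continuous in $t$. Since $Z_T(0)=I$, they are all positive definite. □

For the rest of this section let $b$ be large, and let $d$ and $w$ be integers such that

$$s:=\tfrac1{400},\qquad\rho:=1-\tfrac{2d}b,\qquad t:=1-\tfrac{2w}b\qquad\text{satisfy}\qquad|\rho|,|t|\le\tfrac s2. \tag{13}$$

A *pattern* is a pair $\pm\omega$ with $\omega\in\{\pm1\}^4$. For $A\subseteq\{1,2,3,4\}$ of even size, $\omega_A=\prod_{p\in A}\omega_p$ depends only on the pattern. The eight patterns are distinguished by $(\omega_{12},\omega_{14},\omega_{1234})$. We form a list of $b$ patterns in which $\pm\omega$ has multiplicity

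$$\frac b8\big(1+t(\omega_{12}+\omega_{34})+s(\omega_{13}+\omega_{24})+\rho(\omega_{14}+\omega_{23})+s\,\omega_{1234}\big)+O(1). \tag{14}$$

The rounding is done as follows. The four patterns with $\omega_{1234}=-1$ all get multiplicity $\lfloor b(1-s)/8\rfloor$. For the pattern with $\omega_{1234}=1$ and $\omega_{12}=\omega_{14}=-1$ we round down the main term. The other three multiplicities are fixed by requiring $b$ entries in total, exactly $w$ with $\omega_{12}=-1$, and exactly $d$ with $\omega_{14}=-1$.

The reflection $\omega\mapsto(\omega_3,\omega_4,\omega_1,\omega_2)$ permutes the patterns with $\omega_{1234}=-1$ and fixes the others. So it preserves the list.

Order the list at random, and choose the sign of each entry independently and uniformly. Let $v_1,\dots,v_4$ be the rows of the resulting $4\times b$ array. Then $v_1$ and $v_4$ are adjacent in $H(b,d)$. The pair $(v_1,v_2)$ is uniform among the pairs at distance $w$, and it is exchangeable with $(v_3,v_4)$.

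**Lemma 12** *Let $\Phi(x,y)$ be a linear combination of functions, each of which depends on the entries of $x$ and $y$ in at most $s^2b/468$ coordinates. Then*

$$\mathbb E\,\Phi(v_1,v_2)\Phi(v_3,v_4)\ge\big(\mathbb E\,\Phi(v_1,v_2)\big)^2 .$$

*Proof* On functions of pairs at distance $w$, define

$$(\mathcal T\Phi)(x,y)=\mathbb E[\Phi(v_3,v_4)\mid(v_1,v_2)=(x,y)].$$

This operator is self-adjoint and fixes the constants. It commutes with permutations and sign changes of the coordinates. Let $U_T$ be the space of functions depending only on the coordinates in $T$. Because the distance is fixed, $U_T$ consists exactly of the functions invariant under permutations and sign changes outside $T$. Hence $\mathcal T$ preserves $U_T$.

In one coordinate use the basis $1,x_iy_i,x_i,y_i$. In the product basis, the quadratic form of $\mathcal T$ on $U_T$ is given by the matrix of Lemma 11 with $k=|T|$, for the list

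$$M(\omega)=\begin{pmatrix}1&\omega_{34}\\ \omega_{12}&\omega_{1234}\end{pmatrix}\oplus\begin{pmatrix}\omega_{13}&\omega_{14}\\ \omega_{23}&\omega_{24}\end{pmatrix}.$$

These matrices have norm 2, and the reflection transposes them. By (13), (14) and diagonal dominance, $\bar M\succeq(s/3)I$. So we may take $B=6/s$.

Thus for $|T|\le s^2b/468$ the space $U_T$ is spanned by eigenvectors of $\mathcal T$ with nonnegative eigenvalues. The same holds for the sum of these spaces, so $\mathcal T$ is positive semidefinite on it. Apply this to $\Phi-\mathbb E\Phi$. □

For a quadruple $\mathbf S=(S_1,\dots,S_4)$ of sets of coordinates, put

$$m(\mathbf S):=\mathbb E\prod_{p=1}^4\xi_{S_p}(v_p),\qquad A(i):=\{p:i\in S_p\}.$$

Call $\mathbf S$ *even* if every $A(i)$ has even size. Its *profile* consists of the eight numbers $n_A=|\{i:A(i)=A\}|$, and its *size* is $\nu=b-n_\emptyset$. By the random signs, $m(\mathbf S)=0$ unless $\mathbf S$ is even. For even $\mathbf S$ it depends only on the profile.

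**Lemma 13** *Let $\mathbf S$ be even.*

(a) *If $\nu\le10^{-5}b$, then $|m(\mathbf S)|\le(b+1)^8\,150^{-\nu}$.*

(b) *Always $|m(\mathbf S)|\le(b+1)^8(2/3)^{\min(n_\emptyset,\,n_{14})}$.*

*Proof* Draw $b$ patterns from the list independently, with replacement. The multiplicities of the list are the most likely outcome, so they occur with probability at least $(b+1)^{-8}$. Conditioning on them gives our random ordering.

Attach a variable $z_\omega$ to each pattern, and let $\zeta_A(z)$ be the average of $z_\omega\omega_A$ over the list. Then $m(\mathbf S)$ times the above probability is a coefficient of $\prod_A\zeta_A^{n_A}$. Hence

$$|m(\mathbf S)|\le(b+1)^8\max_{|z_\omega|=1}\prod_A|\zeta_A(z)|^{n_A}.$$

Write $|\zeta_\emptyset|^2=1-y^2$, so that $y\ge0$ is the standard deviation of $z_\omega$. For $A\ne\emptyset$ the average of $\omega_A$ is at most $1/300$ in absolute value, by (14). Therefore $|\zeta_A|\le1/300+y$.

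In case (a) the product is at most $e^{-y^2b/4}\,2^\nu\max(1/300,y)^\nu$. The claim follows from $y^\nu e^{-y^2b/4}\le(\nu/b)^{\nu/2}\le300^{-\nu}$. For (b), note that all $|\zeta_A|\le1$ and that $|\zeta_\emptyset\zeta_{14}|\le\frac12+\frac1{300}$. □

## 8 Cone $\mathcal K_2$

We first normalize an optimal solution. Throughout this section $G=H(b,d)$ with $d$ even.

**Lemma 14** *There is a functional $L$, nonnegative on $\Sigma_2$, which annihilates every monomial containing two adjacent vertices or a vertex of odd weight, and which satisfies*

$$L(F_0^2)=1,\qquad K:=L\Big(F_0\sum_kF_k\Big)\le16\,\Theta^{\mathcal K_2}(G).$$

*Proof* Apply Lemma 1 to an optimal matrix for $\vartheta^{\mathcal K_2}(G)$. Then $L(\sigma^4)=\vartheta^{\mathcal K_2}(G)$ and $L(\sigma^2\sum_xf(x)^2)=1$. For adjacent $x,y$ we have $L(\sigma^2f(x)f(y))=0$. As $L$ is nonnegative on monomials, it annihilates every monomial divisible by $f(x)f(y)$.

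Split $\sigma=\sigma_0+\sigma_1$ by the parity of the weight. The form $8(\sigma_0^4+\sigma_1^4)-\sigma^4$ is a nonnegative binary form in $\sigma_0,\sigma_1$, hence a sum of squares. So after a translation $L(\sigma_0^4)\ge L(\sigma^4)/16$. Substitute $f(x)=0$ for all $x$ of odd weight. This does not increase $L(\sigma^2\sum_xf(x)^2)$. Since $F_0=\sigma^2/n^2$ and $\sum_kF_k=\mathbb Ef^2$, rescaling and (5) finish the proof. □

Fix this $L$, and put $\ell(\mathbf S):=L\big(\prod_p\hat f(S_p)\big)$. In place of the equations $f(x)^2=f(x)$ we use the sum of squares form of hypercontractivity ([22], building on [2]; see also [16, Theorem 1.4]). It states that for indeterminates $y_S$,

$$\Big(\sum_Sy_S^2\Big)^2-\mathbb E_x\Big(\sum_S3^{-|S|/2}y_S\,\xi_S(x)\Big)^4\quad\text{is a sum of squares.} \tag{15}$$

**Lemma 15**

(a) *$|\ell(\mathbf S)|\le1$ for all $\mathbf S$.*

(b) *For fixed $S_2,S_3$, the sum of $|\ell(\mathbf S)|$ over all even $\mathbf S$ is at most $K$.*

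(c) *The sum of $\ell(\mathbf S)$ over all even $\mathbf S$ with a given profile of size $\nu$ has absolute value at most $63^\nu K$.*

*Proof* (a) Expand into monomials and compare with $L(F_0^2)=1$.

(b) For fixed vertices $y,z$, the map $q\mapsto L(f(y)f(z)q^2)$ is a semidefinite quadratic form on linear forms $q$. Averaging over $y,z$ gives

$$|\ell(\mathbf S)|\le\tfrac12L\big(F_0(\hat f(S_1)^2+\hat f(S_4)^2)\big).$$

In an even quadruple with $S_2,S_3$ fixed, each of $S_1,S_4$ determines the other. Now sum over $S_1$.

(c) Put $h(x)=\sum_S3^{-|S|}\hat f(S)\xi_S(x)$ and $R=\mathbb E\,fh=\sum_k3^{-k}F_k$. The following three forms lie in $\Sigma_2$, the last one by (15):

$$\begin{aligned}\mathbb Ef\cdot\mathbb E\,fh^2-R^2&=\tfrac12\mathbb E_{x,y}f(x)f(y)(h(x)-h(y))^2,\\ F_0\,\mathbb Ef^2+\mathbb Eh^4-2\,\mathbb Ef\cdot\mathbb E\,fh^2&=\mathbb E_x\big(f(x)\,\mathbb Ef-h(x)^2\big)^2,\\ R^2-\mathbb Eh^4.&\end{aligned}$$

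Adding twice the first to the other two gives $L(R^2)\le K$. All $L(F_jF_k)$ are nonnegative, so

$$L(F_jF_k)\le3^{j+k}K. \tag{16}$$

An even quadruple with the given profile is a system of seven disjoint sets $T_A$ of sizes $n_A$, $A\neq\emptyset$, where $S_p=\bigcup_{A\ni p}T_A$. The numbers $k_p=|S_p|\le\nu$ are fixed by the profile. Color the coordinates independently and uniformly with the seven labels $A$. A given system has every $T_A$ inside color class $A$ with probability $7^{-\nu}$. It therefore suffices to bound by $9^\nu K$ the sum over the systems compatible with one fixed coloring.

For a fixed coloring the sets $T_A$ vary independently. Let $\mathbf T$ collect the five sets other than $T_{12}$ and $T_{34}$. The sum equals $L(\sum_{\mathbf T}B_{\mathbf T}B'_{\mathbf T})$, where

$$B_{\mathbf T}=\sum_{T_{12}}\hat f(S_1)\hat f(S_2),\qquad B'_{\mathbf T}=\sum_{T_{34}}\hat f(S_3)\hat f(S_4).$$

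By Lagrange's identity,

$$L(B_{\mathbf T}^2)\le L\Big(\sum_{T_{12}}\hat f(S_1)^2\cdot\sum_{T_{12}}\hat f(S_2)^2\Big).$$

Given the coloring, a pair $(S_1,S_2)$ on the right determines $\mathbf T$ and both choices of $T_{12}$. Hence $\sum_{\mathbf T}L(B_{\mathbf T}^2)\le L(F_{k_1}F_{k_2})$, and likewise for $B'$. The Cauchy–Schwarz inequality and (16) give the bound $3^{(k_1+k_2+k_3+k_4)/2}K\le9^\nu K$. □

**Theorem 16** *There is an absolute constant $c>0$ such that $\Theta^{\mathcal K_2}(H(b,d))\ge e^{cb}$ for all sufficiently large $b$ and all even $d$ with $|d-b/2|\le b/1600$.*

*Proof* Let $k=\lfloor\kappa b\rfloor$ and $N_k=\sum_{j\le k}\binom bj$. Choose the constant $\kappa>0$ so small that

$$2k\le s^2b/468\qquad\text{and}\qquad N_k^2\le e^{s^2b/16}.$$

Define the truncation $f_{\le}(x)=\sum_{|S|\le k}\hat f(S)\xi_S(x)$ and the forms $\Phi_w=\sum_{j\le k}p^b_w(j)F_j$.

Fix $w$ satisfying (13) and take the quadruple of Sect. 7. Since $v_1$ and $v_4$ are adjacent,

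$$0=\mathbb E\,L\big(f(v_1)f_\le(v_2)f_\le(v_3)f(v_4)\big)=\sum_{\mathbf S}m(\mathbf S)\,\ell(\mathbf S), \tag{17}$$

where the sum is over even $\mathbf S$ with $|S_2|,|S_3|\le k$. Such quadruples satisfy $n_\emptyset+n_{14}\ge b-2k$. With $\beta=5\cdot10^{-6}$, they fall into three disjoint classes: *low* if $n_{14}\le\beta b$, *high* if $n_\emptyset\le\beta b$, and *middle* otherwise.

By Lemmas 13(b) and 15(b), the middle class contributes to (17) at most

$$N_k^2(b+1)^8(2/3)^{\beta b}K\le e^{-cb}K$$

in absolute value.

Complementing both $S_1$ and $S_4$ exchanges the low and the high class. It preserves $m(\mathbf S)$ because $d$ is even. It preserves $\ell(\mathbf S)$ because $L$ ignores vertices of odd weight. So these two classes contribute equally.

The low class contains all even $\mathbf S$ with $\max_p|S_p|\le k$. Its other members have $k<\nu\le\beta b+2k\le10^{-5}b$, and they form at most $(b+1)^7$ complete profiles. By Lemmas 13(a) and 15(c), they contribute at most $(b+1)^{15}2^{-k}K$ in absolute value. Thus (17) yields

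$$\mathbb E\,L\big(f_\le(v_1)f_\le(v_2)f_\le(v_3)f_\le(v_4)\big)\le e^{-cb}K .$$

Now apply Lemma 12 to $f_\le(x)f_\le(y)$, whose mean is $\Phi_w$ by (3). The difference of the two sides of that lemma is a semidefinite quadratic form in the coefficients $\hat f(S)\hat f(S')$, so it lies in $\Sigma_2$. Therefore

$$L(\Phi_w^2)\le e^{-cb}K\qquad\text{whenever }|b-2w|\le sb/2 .$$

For all other $w$ we have $L(\Phi_w^2)\le N_k^2$ by Lemma 15(a).

Finally let $w$ be binomial with parameters $b$ and $\frac12$. Then $\mathbb E_w\Phi_w=F_0$. By the Cauchy–Schwarz and Hoeffding inequalities,

$$1=L(F_0^2)\le\mathbb E_wL(\Phi_w^2)\le e^{-cb}K+2e^{-s^2b/8}N_k^2 .$$

The last term tends to zero. Hence $K\ge e^{cb}/2$, and Lemma 14 completes the proof. □

## 9 Example: orthogonality and Frankl–Rödl graphs

Table 1 collects the consequences for three families: the orthogonality graphs of [7], the vector 3-colorable graphs discussed in [5,16], and the vertex cover instances of [3,10].

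**Table 1** Bounds on $H(b,d)$ for even $d$ and $b\to\infty$; here $a>0$ is fixed

| $d$ | $\Theta^{\mathcal K_1}$ | $\Theta^{\mathcal K_2}$ | $\psi^{(2)}$ | $\chi_f$ |
|---|---|---|---|---|
| $b/2$ | $\le3b$ | $\ge e^{cb}$ | $\ge e^{cb}$ | $\le2^b$ |
| $3b/4$ | $\le81$ | not determined | $\ge e^{cb}$ | $\le2^b$ |
| $b-a\sqrt{b\ln b}+O(1)$ | $\le16+o(1)$ | not determined | $b^{a^2/2+o(1)}$ | $b^{a^2/2+o(1)}$ |

The second Lasserre relaxation of vertex cover has value $n-las^{(2)}(G)$. By Corollary 9 this is $(1-o(1))n$ whenever $d\ge b/2$ is even and $\gamma\sqrt b\to\infty$. So its integrality gap tends to 1 on all these graphs, including those proposed in [16] as candidates for a gap of $2-o(1)$ at every constant degree.

*Remark 17* Two questions are left open. For fixed $\gamma$, Theorem 10 compares the exponential rates of $\psi^{(2)}$ and $\chi_f$ only up to a constant factor, and we do not know whether they coincide. We also do not know whether any fixed cone $\mathcal K_r$ gives an exponential bound for every fixed $0<\gamma<1/2$ and even $d$.
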